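\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Aligned Search: Global Optimization at Asymptotically Minimal Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Super Gradient Descent finds an $\e$-minimizer of any $k$-Lipschitz function on an interval, but always spends at least of order $1/\e$ evaluations. The best known guarantees are within a constant factor of $N_\e$, the size of the smallest certificate for the given function. That factor is $4$ on an interval and exponential in the dimension on a cube. We introduce Aligned Search, which uses $(1+o(1))N_\e$ evaluations whenever the global minimizers are interior and the gradient is H\"older continuous near them. The method is given no smoothness information. It remains correct for every $k$-Lipschitz function, and on an interval it never uses more than $(4+o(1))N_\e+O(1)$ evaluations. The factor $1$ is attained in every dimension and for every norm, and the cost is given by an explicit integral. We also show that a factor of at least $3$ is unavoidable for deterministic methods without smoothness, and that the Piyavskii--Shubert algorithm misses the factor $1$ on every smooth univariate function with a unique, nondegenerate interior minimizer.
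\end{abstract}

\section{Introduction}
In engineering design, model calibration and the tuning of learning systems, one value of the objective may require a full simulation or training run. A global optimizer for such problems has two jobs: to rule out a better solution anywhere in the domain, and to do so with as few evaluations as possible.

Achour \cite{achour} addresses the first job with Super Gradient Descent. His main theorem states that a small enough step yields accuracy $\e$ for a $k$-Lipschitz function on $[a,b]$ with one global minimizer. For the second job, a line of work running from \cite{danilin,hjl91} to \cite{bcg,zhao} has determined the necessary number of evaluations up to constant factors.

Our main contribution is to remove these factors for functions that are smooth near their minimizers. A single deterministic algorithm matches, to first order, the cost of any correct method, including one designed for the function at hand. The minimizers may be multiple, degenerate, or form a continuum. Theorem \ref{thm:one} proves this on an interval, while asymptotically keeping the best known factor for all other Lipschitz functions. Theorem \ref{thm:cube} attains the factor $1$ in every dimension.

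\section{State of the Art}
Let $Q=[a,b]^d$ carry a norm, with closed balls $B(s,R)$ and diameter $L$. Let $f:Q\to\mathbb R$ be $k$-Lipschitz with minimum $f^*$, and put
\[
g(x)=\frac{f(x)-f^*+\e}{k}.
\]
A method that receives $k$ and $\e$ is \emph{certified} if, for every $k$-Lipschitz $f$, it stops and returns an evaluated point $\hat x$ with $f(\hat x)\le f^*+\e$. Our benchmark is the classical one \cite{danilin,hjl91}:
\[
N_\e=\min\Big\{|S| : S\subset Q\subset\bigcup_{s\in S}B(s,g(s))\Big\}.
\]
The set $S$ of points evaluated by a certified method is such a cover. Indeed, $\varphi(u)=\max_{s\in S}(f(s)-k\|u-s\|)$ is $k$-Lipschitz and produces the same run, so $\varphi\ge f(\hat x)-\e\ge f^*-\e$. Hence every certified method makes at least $N_\e$ evaluations.

\subsection{Super Gradient Descent (SuGD)}
SuGD \cite{achour} keeps a bracket $[x,y]$ and moves its worse endpoint inward by $\alpha(y-x)(1+|F(x,y)|)$, where
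\[
F(x,y)=\frac{f(y)-f(x)}{y-x}
\]
is called the global gradient. Its analysis takes $\alpha\le\e/(Lk(1+k))$.

\textbf{Pros}: Stores only two points.

\textbf{Cons}: Each step has length at most $\e/k$, however easy the function is.

\subsection{The Piyavskii--Shubert Algorithm}
This method \cite{piyavskii,shubert} repeatedly evaluates $f$ at a minimizer of the current function $\varphi$. For $d=1$, Hansen, Jaumard and Lu \cite{hjl91} proved that it needs at most $4N_\e+O(1)$ evaluations, and that the factor $4$ is sharp for it. Higher dimensions are treated in \cite{bouttier}.

\textbf{Pros}: On an interval, within a constant factor of $N_\e$ for every function.

\textbf{Cons}: Loses a constant factor even on smooth functions (Proposition \ref{prop:nested}).

\subsection{Covering and Two-Phase Methods}
Evtushenko \cite{evtushenko} covers the domain by balls whose radii are computed from the best value found so far. The two-phase method of \cite{hjl92} first looks for a good value and then tries to certify it with an economical cover. We share its aim of imitating the best cover.

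\textbf{Pros}: In the experiments of \cite{hjl92}, the two-phase method exceeds the benchmark by only a few percent for small $\e$.

\textbf{Cons}: This comparison is empirical.

\subsection{Certified Tree Search}
Bachoc, Cesari and Gerchinovitz \cite{bcg} showed that the certified DOO algorithm makes at most $C_d\int_Qg^{-d}$ evaluations. Zhao \cite{zhao} proved a lower bound of the same order when the slope of $f$ stays below $k$ by a margin near the minimizers. As he notes, the two bounds still differ by a factor exponential in $d$. He also finds an exact constant for smooth functions in a different problem, with noisy evaluations and methods that may depend on $f$.

\textbf{Pros}: Optimal order in every dimension, under a slope margin.

\textbf{Cons}: The leading constant is left undetermined.

\medskip
To our knowledge, no single certified method has been proved to attain $(1+o(1))N_\e$ on smooth functions, even for $d=1$. We now construct one.

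\section{Methodology}
We describe the algorithm on an interval, prove its guarantee, and then treat the cube. Throughout, $U$ is the smallest value observed so far.

\subsection{Aligned Search Implementation}
A \emph{cell} is an interval $C=[x,y]$ between consecutive evaluated points. Its length, its lower bound, and its current target length are
\[
\ell=y-x,\qquad \lambda(C)=\frac{f(x)+f(y)-k\ell}{2},\qquad w=\frac{f(x)+f(y)-2U+2\e}{k}.
\]
The cell needs more work when $\lambda(C)<U-\e$, that is, when $\ell>w$. The Piyavskii--Shubert step, which we call the \emph{balanced cut}, splits it at
\begin{equation}\label{eq:cut}
z=\frac{x+y}{2}-\frac{\ell}{2k}F(x,y)=x+\frac{f(x)-\lambda(C)}{k}=y-\frac{f(y)-\lambda(C)}{k}.
\end{equation}
This point is interior, and both children have the same lower bound $(\lambda(C)+f(z))/2$.

When $F$ is small, balanced cuts nearly halve the cell. The final lengths can then fall anywhere between about $w/2$ and $w$, and evaluations are wasted. An \emph{aligned cut} separates a piece of length slightly below $2^jw$, which $j$ levels of halving finish with almost no waste. On a rough function an aligned cut may be a mistake, so we allow it only once in $r$ opportunities at each scale, and we use $r^2$ scales.

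Fix an integer $r\ge4$ and let $J=r^2$. The \emph{rank} of a cell with $\ell>w$ is the integer $j\ge0$ such that
\[
2^j<\frac{\ell}{(1-1/r)w}\le2^{j+1}.
\]
Each cell also carries an integer \emph{reserve}. It is \emph{free} if its reserve is $0$.

\begin{algorithm}
\caption{Aligned Search on an interval}\label{alg:one}
\begin{algorithmic}
\State \textbf{Input:} $f$, $[a,b]$, $k$, $\e$, $r$
\State \textbf{Initialize:} evaluate $f(a),f(b)$; make $[a,b]$ free; set $X_1=\dots=X_J=0$
\While{some cell has $\lambda<U-\e$}
  \State Select a cell $C=[x,y]$ of least $\lambda$; let $j$ be its rank and $t$ its reserve
  \State \textbf{if} $t=0$ and $1\le j\le J$ \textbf{then} increase $X_j$ by $1$
  \If{$t=0$, $1\le j\le J$, and $r$ divides $X_j$}
    \State Aligned cut: evaluate $f$ and split $C$ at $x+2^j(1-1/r)w$
    \State Give reserve $j$ to the left child and $0$ to the right child
  \Else
    \State Balanced cut: evaluate $f$ and split $C$ at the point \eqref{eq:cut}
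    \State Give reserve $\max(t-1,0)$ to both children
  \EndIf
\EndWhile
\State \textbf{Return:} an evaluated point of value $U$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Optimality Guarantee}
We use one classical fact \cite{rogers}. As $T\to\infty$, the least number of unit balls covering a cube of side $T$ is $(c+o(1))T^d$, where $c$ is the least density of a covering of $\mathbb R^d$ by unit balls, divided by the volume of the ball. The same holds if the centers must lie in the cube: outside centers only reach a boundary layer, which $O(T^{d-1})$ balls with inside centers can cover. We have $c=1/2$ on the line and $c=2^{-d}$ for the maximum norm. Define
\[
I_\e=c\int_Q\Big(\frac{k}{f(x)-f^*+\e}\Big)^d\,dx .
\]

We call $f$ \emph{regular} if all its global minimizers are interior and $f$ is $C^1$ in a neighborhood of them. It is \emph{H\"older regular} if, in addition, its gradient is H\"older continuous there, with any exponent. For finite $\e$ we use a quantitative notion: $f$ is \emph{$(\theta,\rho)$-flat} if it is $\theta k$-Lipschitz on $B(u,\rho)\cap Q$ whenever $f(u)-f^*\le k\rho$.

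\begin{theorem}\label{thm:one}
Let $f$ be $k$-Lipschitz on $[a,b]$. Algorithm \ref{alg:one} returns a point of value at most $f^*+\e$, and its number $n$ of evaluations satisfies the following.
\begin{enumerate}
\item[(i)] With no further assumption, $n\le 2+\frac{r}{r-1}(4N_\e+1)$.
\item[(ii)] If $f$ is $(\theta,\rho)$-flat with $\theta=2^{-r^2}/(6r)$, then, with an absolute implied constant,
\[
n\le\Big(1+\frac{62}{r}\Big)N_\e+O\big(4^{r^2}(1+L/\rho)\big).
\]
In particular, $\limsup_{\e\to0}n/N_\e\le1+62/r$ for fixed $r$ and every regular $f$.
\item[(iii)] Let $r=r(\e)\to\infty$ with $r^2=o(\log(1/\e))$. For every H\"older regular $f$,
\[
n\sim N_\e\sim\frac k2\int_a^b\frac{dx}{f(x)-f^*+\e}\qquad(\e\to0).
\]
\end{enumerate}
\end{theorem}

In the lemmas and all proofs we divide $f$ and $\e$ by $k$, so that $k=1$. We write $h=f-f^*$, $N=N_\e$ and $I=I_\e$, and fix a minimizer $x^*$.

\begin{lemma}\label{lem:local}
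Let $f$ be $(\theta,\rho)$-flat with $\theta\le1/2$. Suppose that $h(u)\le\rho$, $0\le t<\rho/2$ and $f(s)-\|s-u\|\ge f(u)-t$. Then $f(s)\le f(u)+2\theta t$. In particular,
\begin{equation}\label{eq:radius}
g(u)<\rho/2\ \text{ and }\ u\in B(s,g(s))\quad\Longrightarrow\quad g(s)\le(1+2\theta)g(u).
\end{equation}
\end{lemma}
\begin{proof}
Let $D=\|s-u\|$. Following the segment from $u$ to $s$ gives
\[
D-t\le f(s)-f(u)\le D-(1-\theta)\min(D,\rho).
\]
Thus $\min(D,\rho)\le2t<\rho$, so $D\le2t$ and $f(s)-f(u)\le2\theta t$. For \eqref{eq:radius}, take $t=g(u)$.
\end{proof}

\begin{lemma}\label{lem:regular}
If $f$ is regular, then $I_\e\to\infty$, and for each $\theta\in(0,1/2]$ it is $(\theta,\rho)$-flat for some $\rho>0$. If it is H\"older regular with exponent $\gamma\in(0,1]$, there is $c_f>0$ such that one can take $\rho=c_f\theta^{1+1/\gamma}$, and $I_\e\ge c_f\e^{-d\gamma/(1+\gamma)}$ for small $\e$.
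\end{lemma}
\begin{proof}
The bound $g(u)\le\e+\|u-x^*\|$ gives $I_\e\to\infty$. As $\rho\to0$, the compact sets $\{h\le\rho\}$ shrink to the set of minimizers, where the gradient vanishes. This gives flatness.

In the H\"older case, let $\rho$ be small and $h(u)\le\rho$. A steepest descent step of length $t=\rho^{1/(1+\gamma)}$ gives $0\le\rho-t\|\nabla f(u)\|_*+O(t^{1+\gamma})$. The gradient is therefore $O(\rho^{\gamma/(1+\gamma)})$ at $u$, and hence on $B(u,\rho)$. Finally, $g=O(\e)$ on $B(x^*,\e^{1/(1+\gamma)})$.
\end{proof}

\begin{lemma}\label{lem:count}
Cut an interval $D$ recursively finitely many times, and let $\nu$ be a measure without atoms. If $m\ge1$ of the cuts produce two children of measure at least $\beta$ each, then $\nu(D)\ge(m+1)\beta$.
\end{lemma}
\begin{proof}
Use induction on the tree. Let the two children of $D$ contain $m_1$ and $m_2$ of these cuts. Child $i$ has measure at least $(m_i+1)\beta$ if $m_i\ge1$. If the cut of $D$ is itself one of the $m$, this also holds when $m_i=0$. Add the available bounds.
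\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
The functions $p(x)=x-f(x)$ and $q(x)=x+f(x)$ are nondecreasing, and $\lambda([x,y])=(q(x)-p(y))/2$. We use this formula for arbitrary intervals. It shows that $\lambda$ does not decrease on passing to a subinterval, and that $\lambda(C)\le\min_Cf$. So the stopping rule is correct, and the selected values of $\lambda$ are nondecreasing and at most $f^*$.

\medskip\noindent\textbf{Part 1: The bound for all functions.}
We extend the factor $4$ of \cite{hjl91} by showing that each aligned cut adds at most one to the bound. Suppose that at least $T\ge1$ cuts are made, and let $\tau\le f^*$ be the lower bound of the $T$-th selected cell. All values observed before that cut exceed $\tau+\e$.

The cells created before that cut with $\lambda\le\tau$ form a rooted tree containing the first $T$ selected cells. A node with exactly one child in this tree received an aligned cut, and there are at most $T/r$ such nodes. If the tree has $m$ leaves, then
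\[
T\le2m-1+T/r.
\]
Group the leaves from left to right into $\lfloor m/2\rfloor$ pairs. For a pair $[x,y]$, $[x',y']$ with $y\le x'$,
\[
\lambda([x,y'])=\lambda([x,y])+\lambda([x',y'])+\frac{p(y)-q(x')}2\le2\tau-f(y)<f^*-\e .
\]
We can therefore choose, for each pair, a point $u$ with $x+g(x)<u<y'-g(y')$. The point $u'$ of any later pair satisfies $u'>y'+g(y')$. A ball $B(s,g(s))$ containing both $u$ and $u'$ would have $p(s)<p(y')$ and $q(s)>q(y')$, which contradicts monotonicity. Hence $\lfloor m/2\rfloor\le N$ and $(1-1/r)T\le4N+1$. This proves termination and (i).

\medskip\noindent\textbf{Part 2: There are few long cells.}
From now on $f$ is flat as in (ii). Call a selected cell \emph{long} if $\ell\ge\rho$, and \emph{short} otherwise.

Consider a balanced cut of a cell with $\ell\ge\rho/2$. If $h(x)>\rho$, then $z-x\ge h(x)>\rho$ by \eqref{eq:cut}. Otherwise, flatness gives $f(y)-f(x)\le\ell-(1-\theta)\rho/2$, so $z-x\ge\rho/8$. The same argument applies to $y-z$. By Lemma \ref{lem:count}, there are at most $8L/\rho$ such cuts.

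An aligned cut of a long cell has a left child of length at least $\rho/2$ with positive reserve. Either that child receives one of the balanced cuts just counted, or it is never cut. The latter happens at most $2L/\rho$ times. The number $M$ of long cells thus satisfies $M\le18L/\rho$.

An aligned cut of rank $j$ gives rise to at most $2^j-1$ cells with positive reserve. Call a selected cell \emph{exceptional} if it is long, or if it has a positive reserve that comes from an aligned cut of a long cell. The number $E$ of exceptional cells satisfies
\[
E\le2^JM\le18\cdot2^JL/\rho.
\]

\medskip\noindent\textbf{Part 3: Aligned cuts of short cells are efficient.}
Define the \emph{mass} of a set by $\mu(D)=\int_Ddx/(2g)$, so that the total mass is $I$. Let $C=[x,y]$ be short. Its rank and its value of $w$ are those at the time of selection. From $\lambda(C)\le f^*$ we get $h(x)+h(y)\le\ell<\rho$, so $f$ is $\theta$-Lipschitz on $C$.

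At that time, a cell containing $x^*$ has lower bound at least $\lambda(C)\ge f^*-\ell/2$. One of its endpoints $s$ therefore satisfies $f(s)-|s-x^*|\ge f^*-\ell/2$, and Lemma \ref{lem:local} gives $U-f^*\le\theta\ell$. Since $w=g(x)+g(y)-2(U-f^*)$, we obtain $|2g-w|\le3\theta\ell$ on $C$. By the choice of $\theta$, the following hold on $C$:
\begin{align}
|2g-w|&\le3\theta\ell\le w/r &&\text{if the rank is at most }J,\label{eq:low}\\
2g&\le\big(\tfrac23+\tfrac18\big)2^{-J}\ell\le2^{-J}\ell &&\text{if the rank exceeds }J.\label{eq:high}
\end{align}

A \emph{block} of rank $j$ is the left child of an aligned cut of a short cell $C$ of rank $j$. By \eqref{eq:low}, its mass is at least $2^j(r-1)/(r+1)>1$. A balanced cut inside $C$ multiplies lengths by at most $(1+\theta)/2$. Since $J\theta\le1/(12r)$, the descendants $j$ levels below the block have length at most
\[
(1+\theta)^J\Big(1-\frac1r\Big)w\le\Big(1-\frac1{3r}\Big)w\le w-\theta\ell .
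\]
Their own target lengths are always at least $w-\theta\ell$, because $f$ is $\theta$-Lipschitz on $C$ and $U$ never increases. They are therefore never selected.

It follows that \emph{no free cell inside a block is ever selected}. In particular, blocks have disjoint interiors. If $A_j$ is the number of blocks of rank $j$, then
\begin{equation}\label{eq:blocks}
\sum_{j=1}^J2^jA_j\le\frac{r+1}{r-1}\,I\le\Big(1+\frac3r\Big)I .
\end{equation}
This also bounds the number of cuts made inside blocks.

\medskip\noindent\textbf{Part 4: Few cuts remain.}
Call a cell \emph{ordinary} if it is selected, short and free. Every selected cell is exceptional, inside a block, or ordinary. Let $Y$ be the number of ordinary cells, $Y_j$ the number of rank $j$, and $Y_{>j}$ the number of higher rank.

For $1\le j\le J$, the counters give $Y_j\le r(A_j+M_j+1)$, where $M_j$ counts long cells of rank $j$. An ordinary cell of rank above $J$ receives a balanced cut. Its children have length at least $\ell/3$, and hence mass at least $2^J/3$ by \eqref{eq:high}. Lemma \ref{lem:count} gives $2^JY_{>J}\le3I$. With \eqref{eq:blocks}, this yields
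\begin{equation}\label{eq:weighted}
\sum_{i=0}^{J-1}2^iY_{>i}\le\sum_{j=1}^J2^jY_j+2^JY_{>J}\le(2r+3)I+r2^J(M+2).
\end{equation}

Any cell $D$ contains at most $5\mu(D)$ ordinary cells, counting $D$ itself. Indeed, by \eqref{eq:low}, \eqref{eq:high} and $\ell>w$, a balanced cut of an ordinary cell has two children of mass at least $1/4$. So $D$ contains at most $4\mu(D)$ such cuts. Its aligned cuts of ordinary cells produce disjoint blocks of mass above $1$, so there are at most $\mu(D)$ of those.

Fix $0\le i<J$, and consider the cells $D$ that are maximal under inclusion among ordinary cells of rank at most $i$. By \eqref{eq:low}, each has mass at most $2^{i+1}$. The parent of $D$, if it exists, cannot lie in a block, so it is exceptional or is ordinary of rank above $i$. There are thus at most $1+2E+2Y_{>i}$ such cells $D$, and
\[
Y\le Y_{>i}+10\cdot2^i(1+2E+2Y_{>i})\le21\cdot2^iY_{>i}+10\cdot2^J(1+2E).
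\]
Average over $i$, and use \eqref{eq:weighted} with $J=r^2$ and $r\ge4$. This gives $Y\le58I/r+O(4^J(1+L/\rho))$. Adding the three kinds of cuts and the two initial evaluations,
\begin{equation}\label{eq:upper}
n\le\Big(1+\frac{61}r\Big)I+O\big(4^J(1+L/\rho)\big).
\end{equation}

\medskip\noindent\textbf{Part 5: Comparison with the best cover.}
We bound the mass of one ball, as in \cite{hjl91,zhao}. By \eqref{eq:radius}, the part of any $B(s,g(s))$ on which $g<\rho/2$ has mass at most $1+2\theta$. The set $\{g\ge\rho/2\}$ has mass at most $L/\rho$. Hence
\begin{equation}\label{eq:lower}
I\le(1+2\theta)N+L/\rho .
\end{equation}
Inequalities \eqref{eq:upper} and \eqref{eq:lower}, with Lemma \ref{lem:regular}, prove (ii). In the setting of (iii), the same lemma shows that both additive terms are at most $\e^{-o(1)}$, which is $o(I)$. Since $N\le n$, we conclude that $n\sim N\sim I$.
\end{proof}

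\subsection{Extension to Higher Dimensions}
On a cube, the role of a block is played by a \emph{plan}: an optimal covering of a small subcube, whose points are evaluated from coarse to fine and only where they are still needed. This limits the cost of a plan based on a wrong prediction.

A point $u$ is \emph{cleared} if $f(s)-k\|u-s\|\ge U-\e$ for some evaluated $s$. Cleared points stay cleared. The closed dyadic subcubes of level $j$ have diameter $\delta_j=2^{-j}L$. A plan $(P,R)$ opened on a cube in round $j$ \emph{runs} on its dyadic subcubes in the rounds $i>j$ with $\delta_i\ge R$. Values are stored, so no point is evaluated twice.

\begin{algorithm}
\caption{Aligned Search on a cube}\label{alg:cube}
\begin{algorithmic}
\State \textbf{Input:} $f$, $Q$, $k$, $\e$, an integer $r\ge8$
\For{rounds $j=0,1,2,\dots$}
  \State List the cubes of level $j$ that contain an uncleared point
  \State \textbf{if} the list is empty \textbf{then return} an evaluated point of value $U$
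  \For{each listed cube $C$}
    \If{a plan $(P,R)$ runs on $C$}
      \State Let $P_C=\{s\in P:\dist(s,C)\le R\}$
      \State Evaluate one point of $P_C$ if $\delta_j\ge2R$, and all of $P_C$ otherwise
    \Else
      \State Evaluate the center $s$ of $C$, then set $w=(f(s)-U+\e)/k$
      \If{$\delta_j\le rw$}
        \State Set $R=\min\{(1-1/r)w,\ \delta_j/2\}$
        \State Choose a smallest $P\subset C$ whose $R$-balls cover $C$; open $(P,R)$ on $C$
      \EndIf
    \EndIf
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cube}
Fix $d$ and a norm. Algorithm \ref{alg:cube} is certified. There are a constant $\kappa$ and a sequence $\eta_r\to0$, depending only on $d$ and the norm, such that its number $n$ of evaluations satisfies the following.
\begin{enumerate}
\item[(i)] For every $k$-Lipschitz $f$ and every $r\ge 8$, we have $n\le\kappa(1+I_\e)$.
\item[(ii)] If $f$ is also $(\theta,\rho)$-flat with $\theta=1/(9r^2)$, and $\Gamma=\kappa r^{2d}(1+L/\rho)^d$, then
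\[
(1-\eta_r)I_\e-\Gamma\le N_\e\le n\le(1+\eta_r)I_\e+\Gamma .
\]
\item[(iii)] Let $r=r(\e)\to\infty$ with $\log r=o(\log(1/\e))$. Then $n\sim N_\e\sim I_\e$ for every H\"older regular $k$-Lipschitz $f$.
\end{enumerate}
\end{theorem}

\begin{proof}
Implied constants depend only on $d$ and the norm, and $o(1)$ refers to $r\to\infty$. When the algorithm stops, every point is cleared, so $f\ge U-\e$. Call a listed cube \emph{free} if no plan runs on it. Plans are opened only on free cubes, so at most one plan runs on any cube.

\medskip\noindent\textbf{Part 1: The bound for all functions.}
A listed cube costs at most $9^d$ evaluations. To see this, suppose $\delta_j<2R$. The $R$-balls around $P_C$ then lie in one ball of radius $4R$. The intersection of that ball with the cube of the plan is covered by the $R$-balls around a maximal $R$-separated subset, which has at most $9^d$ points by comparing volumes. Minimality of $P$ gives $|P_C|\le9^d$.

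The rest of this part is the count used for certified DOO in \cite{bcg}. After round $j$, each point of a listed cube is within $2\delta_j$ of an evaluated point. Let $u$ be uncleared at the start of round $j\ge1$. It lay in a cube listed in round $j-1$, so some evaluated $s$ has $\|u-s\|\le4\delta_j$ and $f(s)-4\delta_j<U-\e$. Therefore
\[
\e<4\delta_j,\qquad f(u)+\e<U+8\delta_j .
\]
The first inequality proves termination. If $x^*$ is cleared, then $U-f^*\le\e$. Otherwise, $x^*$ is within $4\delta_j$ of an evaluated point. In both cases $U-f^*\le4\delta_j$. Hence $g<13\delta_j$ on every cube listed in round $j\ge1$.

For any $\beta>0$, the number of dyadic cubes, over all levels $j$, on which $g\le\beta\delta_j$ is at most
\begin{equation}\label{eq:layers}
O\Big(\int_Q\ \sum_{j:\ \delta_j\ge g(x)/\beta}\delta_j^{-d}\,dx\Big)=O(\beta^dI).
\end{equation}
Taking $\beta=13$ proves (i).

\medskip\noindent\textbf{Part 2: The upper bound for flat functions.}
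Let $j_0\ge1$ be the least integer with $13\delta_{j_0}<\rho$, and consider a round $j\ge j_0$ with a nonempty list. By Part 1, $f$ is $\theta$-Lipschitz on each listed cube. Moreover, $U-f^*\le8\theta\delta_j$. If $x^*$ is cleared at the start of the round, this follows from Lemma \ref{lem:local} with $t=\e<4\delta_j$. Otherwise, it follows from the evaluated point within $4\delta_j$ of $x^*$. On a free cube $C$ we thus have
\[
|g-w|\le9\theta\delta_j=\delta_j/r^2 .
\]

If no plan is opened on $C$, then $g\le2\delta_j/r$ on $C$. By \eqref{eq:layers}, such cubes cost $O(r^{-d}I)$ evaluations in total.

If a plan is opened, then $|g-w|\le w/r$ on $C$. At all later times, each $s'\in P$ satisfies $f(s')-U+\e\ge w-\theta\delta_j\ge R$, so evaluating it clears $B(s',R)\cap Q$. The last round $i$ of the plan has $R\le\delta_i<2R$, and in that round all points of $P$ within $R$ of an uncleared point of $C$ are evaluated. So a plan opened in a round $j\ge j_0$ clears its whole cube. The cubes of such plans therefore have disjoint interiors.

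Every plan, in whichever round $j$ it is opened, has $R\ge\delta_j/(2r)$ and runs for at most $m=\log_2(2r)$ rounds. Call a plan \emph{late} if it is opened in a round $j\ge j_0+m+1$, and let $C$ be its cube. The parent of $C$ was listed in round $j-1$. No plan was opened on the parent, since it would still run on $C$. No plan ran on the parent either: it would have been opened in a round at least $j_0$ and ended in round $j-1$, clearing $C$. By the case without a plan, $g\le4\delta_j/r$ on $C$.

Since $r\ge8$, it follows that $R=(1-1/r)w\le4\delta_j/r$ and $R\ge\frac{r-1}{r+1}\max_Cg$. By the definition of $c$, a late plan and its center evaluation cost at most
\[
1+|P|\le(c+o(1))\frac{\vol C}{R^d}\le(1+o(1))\,c\int_Cg^{-d}.
\]
These costs sum to at most $(1+o(1))I$. All evaluations not yet counted occur by round $j_0+2m+1$. There are $O((2^{j_0}r^2)^d)=O(r^{2d}(1+L/\rho)^d)$ of them.

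\medskip\noindent\textbf{Part 3: The lower bound.}
We localize to cubes on which the radius is almost constant, as is customary in asymptotic quantization \cite{gruber}. Since $g\ge\e$, the maximal dyadic cubes $C$ whose diameter $\delta$ satisfies $\delta\le r\min_Cg$ tile $Q$. Each contributes $O(r^d)$ to $I$. Discard those with $\delta\ge\rho/2$, and $Q$ itself if it occurs. This removes $O(r^d(1+L/\rho)^d)$ from $I$.

Let $C$ be a remaining cube, and $G=\min_Cg$. Its parent contains a point with $g<2\delta/r$, so $f$ is $\theta$-Lipschitz on the parent. Thus $\delta/r\le G\le3\delta/r$ and $\max_Cg\le(1+\frac1{9r})G<\rho/2$. By \eqref{eq:radius}, every ball $B(s,g(s))$ meeting $C$ has radius at most $R=(1+1/r)G\le4\delta/r$.

For large $r$, a concentric cube with side $1-O(1/r)$ times that of $C$ can therefore be reached only from centers in the interior of $C$. Any cover has at least
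\[
(c-o(1))\frac{\vol C}{R^d}\ge(1-o(1))\,c\int_Cg^{-d}
\]
centers there. Summing over $C$ proves (ii), where for bounded $r$ we may take $\eta_r\ge1$. In the setting of (iii), Lemma \ref{lem:regular} gives $\Gamma/I\to0$, so (iii) follows.
\end{proof}

\section{Results and Discussion}
We compare the methods through proved evaluation counts.

\subsection{Super Gradient Descent vs Aligned Search}
With the step size of \cite{achour}, an iteration of SuGD shortens the bracket by at most $\alpha L(1+k)\le\e/k$. Merely halving the bracket takes at least $kL/(2\e)$ evaluations, for every function.

Suppose that $f$ is $C^2$ with a unique minimizer $x^*\in(a,b)$ and $f''(x^*)>0$. Substituting $x=x^*+t\sqrt\e$ in Theorem \ref{thm:one}(iii) and using dominated convergence gives
\begin{equation}\label{eq:quadratic}
n\sim N_\e\sim I_\e\sim\frac{\pi k}{\sqrt{2f''(x^*)\,\e}} .
\end{equation}
No certified method can improve the exponent or the constant. In the Euclidean plane, $c=2/\sqrt{27}$ by \cite{kershner}. For a $C^2$ function with a unique interior minimizer and positive definite Hessian $H$ there, Theorem \ref{thm:cube} gives the optimal cost $4\pi k^2/(\e\sqrt{27\det H})$ to first order.

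\subsection{Comparison with Other Certified Methods}
The Piyavskii--Shubert algorithm and certified DOO use $\e$ only to decide when to stop. A sharper analysis of such methods cannot give our result.

\begin{proposition}\label{prop:nested}
Let $f$ be as in \eqref{eq:quadratic}. A certified method whose sequence of evaluation points does not depend on $\e$ has $\limsup_{\e\to0}n/N_\e>1$ on $f$.
\end{proposition}
\begin{proof}
Otherwise $n\sim I_\e$. Together with $a$ and $b$, the evaluated points divide $[a,b]$ into cells. Since $s\pm g(s)$ are nondecreasing, each cell $[x,y]$ is covered by the two balls $B(x,g(x))$ and $B(y,g(y))$, which therefore meet in the cell.

Suppose the cell meets $V=\{h\le\sqrt\e\}$. Apply \eqref{eq:radius} at a point of $V$ in the cell, and then at a common point of the two balls. This gives $g(x),g(y)=O(\sqrt\e)$. The slope of $f$ on the cell is thus $o(1)$ and its length is at most $g(x)+g(y)$, so its mass is at most $1+o(1)$, uniformly. The complement of $V$ has mass $O(\e^{-1/4})=o(I_\e)$. Since $\sum_C(1-\mu(C))=o(I_\e)$, we obtain
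\begin{equation}\label{eq:waste}
\sum_C\max(1-\mu(C),0)=o(I_\e).
\end{equation}

The set $\{h\le\e\}$ has mass $(1/2+o(1))I_\e$. By \eqref{eq:waste}, at least $(1/2-o(1))I_\e$ cells meet it and have mass between $0.9$ and $1+o(1)$. Now replace $\e$ by $3\e/4$. The number of evaluations grows by \eqref{eq:quadratic}, so the new partition refines the old one. On the cells just counted, the density $1/(2g)$ is multiplied by a factor between $8/7-o(1)$ and $4/3$. Their new masses lie between $1.02$ and $1.34$. Each must therefore be split, and its pieces contribute at least $0.66$ to the new sum \eqref{eq:waste}. This is a contradiction.
\end{proof}

The next result shows that the factor $1$ is out of reach under the hypotheses of \cite{achour} alone.

\begin{proposition}\label{prop:three}
For every deterministic certified method on $[a,b]$, there is a $k$-Lipschitz function with a unique, interior minimizer for which $\limsup_{\e\to0}n/N_\e\ge3$.
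\end{proposition}
\begin{proof}
We construct $1$-Lipschitz functions $f_i$ whose sets of minimizers are nondegenerate intervals $K_i$, with minimum values $v_i$. Start with $f_1=0$ and $K_1=[a,b]$.

Run the method on $f_i$ with a small $\e$. Let $S$ consist of the endpoints of $K_i$ and the points of $K_i$ evaluated so far. A ball $B(s,g(s))$ centered outside $K_i$ reaches at most $\e$ into $K_i$, so at termination all gaps of $S$ have length at most $2\e$. Freeze $S$ at the last moment when it has a longer gap $G$. This gap is unique and has length at most $4\e$, so $|S|\ge|K_i|/(2\e)$. Define
\[
f_{i+1}(x)=\begin{cases}
f_i(x),&x\notin K_i,\\
v_i+\dist(x,S),&x\in K_i\setminus G,\\
v_i-\min(\dist(x,S),\e),&x\in G.
\end{cases}
\]
Then $K_{i+1}=\{x\in G:\dist(x,S)\ge\e\}$ has length in $(0,2\e]$.

Let $f$ be any $1$-Lipschitz function equal to $f_{i+1}$ outside $K_{i+1}$. It gives the same answers as $f_i$ up to the frozen moment, so it costs $n\ge|S|-2$ evaluations. Since $f^*\le v_i-\e$, the ball at the midpoint of any gap other than $G$ extends at least $2\e$ beyond both ends of that gap. Thus one ball covers any three consecutive gaps that do not include $G$, and $|S|/3+O(1)$ balls cover $K_i$.

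The rest of $[a,b]$ needs only $o(1/\e)$ balls. Indeed, for each $\sigma>0$, the part within distance $\sigma$ of $K_i$ needs $O(1+\sigma/\e)$ balls. Beyond it, $f_i-v_i$ has a positive lower bound independent of $\e$. We can therefore fix $\e=\e_i\le2^{-i}$ so small that $n/N_\e\ge3-1/i$ for all such $f$.

Each $K_{i+1}$ lies in the interior of $K_i$, and these intervals shrink to one point. The functions $f_i$ converge uniformly to a $1$-Lipschitz function with that point as its only minimizer. The limit equals $f_{i+1}$ outside $K_{i+1}$ for every $i$, which proves the claim.
\end{proof}

\section{Conclusion}
Aligned Search guarantees accuracy $\e$ for every Lipschitz function. For H\"older regular functions it does so with the least possible number of evaluations, including the leading constant, in every dimension. On an interval this costs nothing asymptotically in the worst case: the factor $4+o(1)$ matches the best known one, though it does not improve on it.

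Some questions remain. The best deterministic factor over all univariate Lipschitz functions lies between $3$ and $4$, and we do not determine it. Our error terms decay slowly, and we make no claim about performance at moderate accuracy. Finally, we count only evaluations. The plans of Algorithm \ref{alg:cube} are grids for the maximum norm, but may be expensive to compute for other norms.

\end{document}
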